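\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\SE}{\mathsf{SE(3)}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}

\title{Geometric Adaptive Control with Neural Networks for a Quadrotor\\ in Smooth Wind Fields: Exact Tracking under Measurement Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper develops a geometric adaptive controller with neural networks for a quadrotor whose state is measured without noise, but with a known and arbitrarily long delay. Wind is modeled by an unknown force depending on the position and velocity, and an unknown moment depending on the attitude and angular velocity. Both are bounded together with $s$ derivatives, where $s\in\{2,3,4\}$. The required thrust vector is assumed to stay away from the line of the desired heading. The principal moments of inertia are assumed to be distinct; otherwise an undelayed gyroscope is used for a finite time. It is shown that, from every initial state, the tracking errors and the estimation errors along the flight converge to zero, with bounded inputs and nonnegative thrust. The tracking errors exceed $\varepsilon$ in only $O(\varepsilon^{-5/s}\log(1/\varepsilon))$ delay intervals. Whenever hovering is admissible, no deterministic controller with bounded thrust has a smaller worst-case exponent. A sufficiently small time-varying residual in the wind yields an ultimate bound proportional to its size, which is also optimal in order.
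\end{abstract}

\section{Introduction}

Wind exerts forces and moments on a small multirotor that are difficult to model before flight. They may be suppressed by fast feedback, or they may be learned as functions of the state and canceled. The difference matters when measurements are late, since the vehicle must then cancel a disturbance whose effect it has not yet observed.

Several controllers extend the geometric design of~\cite{LLM} on $\SE$ to disturbed flight. Bounded disturbances are treated in~\cite{LLMrobust}, parametric uncertainties in~\cite{Goodarzi}, and an extended state observer is used in~\cite{Wang}. In~\cite{BL}, which is the starting point of this paper, Bisheban and Lee compensate for unstructured wind with two neural networks, one driven by the translational state and one by the rotational state. Their main result states that the tracking errors and the weight errors are uniformly ultimately bounded. It requires an initial attitude error below $90^\circ$, a prescribed bound on the initial position error, and sufficiently large gains. Later learning controllers~\cite{NeuralFly,Gao} likewise guarantee convergence to a ball; the result of~\cite{Gao} allows unknown mass and inertia, and it is local for the complete dynamics. Convergence to zero is proved in~\cite{Boffi} for uncertainties in a reproducing kernel Hilbert space that are matched with the input, which the wind force on a quadrotor is not. These guarantees assume that the current state is available.

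For known dynamics, long delays can be compensated by predicting the state~\cite{Krstic,KK}. For unknown dynamics, \cite{BoffiRegret} bounds the regret under input delay when the uncertainty is linear in finitely many parameters, and \cite{Dai} bounds the tracking error of Gaussian process control under computational delay. In~\cite{Ho}, models consistent with past data are passed to a robust controller, and the number of violations of the control objective is bounded. That framework takes the robust controller as given, and it requires a compactly parameterized uncertainty.

This paper considers the vehicle model and the network inputs of~\cite{BL}, with wind fields that are bounded together with at least two derivatives. A different controller is constructed, and the conclusion is strengthened in three ways. First, local ultimate boundedness is replaced by convergence to zero from every initial state, without any excitation condition. Second, this holds for any known measurement delay. Third, the number of delay intervals with error above $\varepsilon$ is bounded, and the bound is optimal up to a logarithm. Exact measurements and a nonsingular desired attitude are assumed. If two principal moments of inertia coincide, the current angular velocity is also used during a finite time.

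Several ingredients are borrowed. The desired attitude is that of~\cite{LLM}, prediction follows the idea of~\cite{Krstic,KK}, and consistent models and mistake counts are used as in~\cite{Ho}. The estimation error is analyzed by an argument of eluder dimension type~\cite{RVR,GL}, applied to local polynomials as in smooth bandit problems~\cite{Liu}. The lower bound fixes the unknown function only where it has been observed, as in~\cite{XG}. The maneuver that removes large angular velocities is modeled on the spin echo~\cite{Hahn}.

In summary, the contribution is a global exact tracking theorem for the underactuated quadrotor in nonparametric wind fields under delay, together with the optimal exponent for the cost of learning. To our knowledge, neither has been established before. The paper is theoretical, and no simulations or experiments are reported.

\section{Problem Formulation}

\subsection{Quadrotor Dynamics with Disturbances}

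Let $y_1=(x,v)\in\R^6$ be the position and velocity, let $y_2=(R,\Omega)\in\SO\times\R^3\subset\R^{12}$ be the attitude and angular velocity, and let $z=(y_1,y_2)$. Norms of vectors and matrices are Euclidean and Frobenius, and $\hat ab=a\times b$. A vehicle with mass $m$ and inertia $J$ obeys
\begin{align}
\dot x&=v, & m\dot v&=mge_3-fRe_3-\Delta_1(y_1)-w_1(t),\label{eq:pos}\\
\dot R&=R\hat\Omega, & J\dot\Omega+\Omega\times J\Omega&=M-\Delta_2(y_2)-w_2(t).\label{eq:att}
\end{align}
The inputs are the thrust $f\ge0$ and the moment $M\in\R^3$.

The fields $\Delta_1:\R^6\to\R^3$ and $\Delta_2:\R^{12}\to\R^3$ are unknown $C^s$ functions, for a fixed $s\in\{2,3,4\}$. The measurable residuals $w_i$ collect any effect that these fields do not describe. With $\norm{G}_s=\max_{0\le j\le s}\sup_y\norm{D^jG(y)}$, where derivatives carry the operator norm, we assume
\begin{equation}
\norm{\Delta_i}_s\le L,\qquad \norm{w_i(t)}\le w_M,\qquad i=1,2,\label{eq:class}
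\end{equation}
for known $L>0$ and $w_M\ge0$. Wind that is purely a function of the state corresponds to $w_M=0$.

\subsection{Position Tracking Control Problem}

The desired position $x_d(t)$ and the desired unit heading $b(t)$ are smooth and known in advance. Put $y_d=(x_d,\dot x_d)$, $e_x=x-x_d$ and $e_v=v-\dot x_d$. In a force field $G$, following $x_d$ requires $fRe_3$ to equal
\[
F[G](t)=mge_3-m\ddot x_d(t)-G(y_d(t)).
\]
For known $\Lambda,\beta>0$ and all $t\ge0$, we assume
\begin{equation}
\norm{x_d^{(j)}}\le\Lambda\ \ (0\le j\le4),\qquad \norm{\dot b},\norm{\ddot b}\le\Lambda,\qquad \norm{F[\Delta_1]\times b}\ge2\beta.\label{eq:ref}
\end{equation}
The last condition excludes the two singularities of the desired attitude in~\cite{LLM,BL}, namely zero thrust and thrust parallel to the heading. It does not restrict the tilt to the upper hemisphere.

Let $\tau>0$ be a known bound on the delay. The input at time $t$ may depend on the state only through its history on $[0,t-\tau]$, with the exception stated in the following sensing condition.
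\begin{itemize}
\item[(S)] Either the eigenvalues of $J$ are distinct, or $\Omega$ is also available without delay.
\end{itemize}
Without delay, as in~\cite{BL}, condition (S) holds for every $J$, and $\tau$ may be chosen freely. We refer to $(m,g,J,s,L,\Lambda,\beta,\tau)$ as the \emph{data}.

\section{Geometric Adaptive Controller With Delayed Measurements}

Let $t_k=k\tau$, and call $I_k=[t_k,t_{k+1})$ the $k$-th window. At time $t_k$ the controller knows the state on $[0,t_{k-1}]$. It updates two networks $\bar\Delta_1^k,\bar\Delta_2^k$, predicts the current state, and plans the inputs on $I_k$. Values of a plan at $t_{k+1}$ are limits from the left.

\subsection{Controller Structure}

A thrust vector $u(t)$ with $u\times b\neq0$ determines the attitude command $\mathcal A[u]=(R_c,\Omega_c)$ by
\begin{equation}
b_3=\frac{u}{\norm u},\quad b_2=\frac{u\times b}{\norm{u\times b}},\quad R_c=[b_2\times b_3,\,b_2,\,b_3],\quad \hat\Omega_c=R_c^T\dot R_c.\label{eq:Rc}
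\end{equation}
The nominal state for the $k$-th network is $z^k=(y_d,\mathcal A[F[\bar\Delta_1^k]])$. The adaptive law below makes it well defined on $[t_k,t_{k+2}]$, with an angular velocity bounded by a constant $\Omega_M$ that depends only on the data.

For $k\ge1$, integrate \eqref{eq:pos}--\eqref{eq:att} over $I_{k-1}$ from $z(t_{k-1})$, using the applied inputs, with $\bar\Delta_i^k$ in place of $\Delta_i$ and with $w_i=0$. The result is the prediction $\bar z_k=(\bar y_{1,k},\bar y_{2,k})$, whose angular velocity is denoted by $\bar\Omega_k$. Define
\begin{gather*}
(\bar e_x,\bar e_v)=\bar y_{1,k}-y_d(t_k),\qquad X_k=\norm{(\bar e_x,\bar e_v)},\\
\mu_k=\norm{\bar z_k-z^{k-1}(t_k)}\ge X_k,\qquad D_k=\sup_{I_k}\norm{(\bar\Delta_1^k-\bar\Delta_1^{k-1})(y_d)}.
\end{gather*}

Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$, and let $\chi_k(t)=\chi((t-t_k)/\tau)$. On $I_k$, the blended model, the planned path and the planned thrust vector are
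\begin{align}
G(t,y)&=(1-\chi_k)\bar\Delta_1^{k-1}(y)+\chi_k\bar\Delta_1^k(y),\nonumber\\
p(t)&=x_d+(1-\chi_k)\{\bar e_x+(t-t_k)\bar e_v\},\label{eq:plan}\\
u(t)&=mge_3-m\ddot p-G(t,p,\dot p).\nonumber
\end{align}

The controller has three parameters: $B>0$, $\mu_*\in(0,1]$, and $\theta$, which is the reciprocal of an integer greater than one. The inputs are zero on $I_0$. At each later $t_k$, unless a despin is in progress, the first applicable mode below is selected.

\emph{1) Despin, if $\norm{\bar\Omega_k}>B$.} This mode lasts three windows, with $f=0$. In the first two, the moment of Lemma~\ref{lem:despin} is applied with
\begin{equation}
r=\norm{J\Omega(t_{k-1})}+\int_{I_{k-1}}\norm M\,dt+(L+1)\tau.\label{eq:r}
\end{equation}
In the third, $M=0$. Only this mode uses (S).

\emph{2) Tracking, if $\mu_k\le\mu_*$ and $D_k\le\beta/4$.} Set $f=\norm u$ and $(R_c,\Omega_c)=\mathcal A[u]$. The planned attitude is
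\[
R_p=R_c\exp\hat\xi,\qquad \xi(t)=\Big\{1-\chi\Big(\frac{t-t_k}{\theta\tau}\Big)\Big\}\{\xi_0+(t-t_k)\xi_1\}.
\]
Here $\xi_0$, with $\norm{\xi_0}\le1$, and $\xi_1$ are chosen so that $(R_p,\Omega_p)(t_k)=\bar y_{2,k}$, where $\hat\Omega_p=R_p^T\dot R_p$.

\emph{3) Recovery, otherwise.} The planned attitude state $(R_p,\Omega_p)$ starts at $\bar y_{2,k}$, and $I_k$ is divided into pieces of length $\theta\tau$. On each piece except the last, let $u_0$ be the initial value of $u$. During the first $\theta^2\tau$ time units, $f=0$ and $R_p$ slews to rest at an attitude with $\norm{u_0}R_pe_3=u_0$. It then stays there, with $f=\norm{u_0}$. On the last piece, $f=0$ and $(R_p,\Omega_p)$ slews to the rotational part of $z^k(t_{k+1})$.

A slew from $(R_a,\Omega_a)$ to $(R_b,\Omega_b)$ is the curve $R_a\exp(\phi_a\hat\Omega_a)\exp(\chi\hat\zeta)\exp(\phi_b\hat\Omega_b)$, where $\exp\hat\zeta=R_a^TR_b$, $\norm\zeta\le\pi$, and $\chi$ is rescaled to the slew interval. The fixed smooth functions $\phi_a,\phi_b$ vanish at both ends, and $(\dot\phi_a,\dot\phi_b)$ equals $(1,0)$ at the start and $(0,1)$ at the end.

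Tracking and recovery windows are called \emph{flight windows}. In both, the moment is
\begin{equation}
M=J\dot\Omega_p+\Omega_p\times J\Omega_p+\bar\Delta_2^k(R_p,\Omega_p).\label{eq:M}
\end{equation}

\subsection{Adaptive Neural Network Structure}

Each network has one hidden layer of finitely many radial units,
\[
\bar\Delta(y)=\sum_jW_j\,\psi\Big(\frac{y-c_j}{h}\Big),
\]
where $\psi\ge0$ is smooth, radial and compactly supported, with integral one. The weights $W_j\in\R^3$, the centers $c_j$, the width $h$ and the number of units are adjustable. The attitude enters through $R$ itself, so no Euler angles are needed.

The recorded states and inputs determine $d_i(t)=\Delta_i(y_i(t))+w_i(t)$ for almost every past time, through \eqref{eq:pos}--\eqref{eq:att}. For each $k\ge0$, the adaptive law selects, by any fixed rule, networks satisfying
\begin{align}
&\norm{W_j}\le L,\qquad \norm{\bar\Delta_i^k}_s\le2L,\label{eq:N1}\\
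&\norm{\bar\Delta_i^k(y_i(t))-d_i(t)}\le w_M+\tfrac1{k+1}\quad\text{for almost every }t\in[0,t_{k-1}],\label{eq:N2}\\
&\norm{F[\bar\Delta_1^k]\times b}\ge\beta\quad\text{on }[t_k,t_{k+2}].\label{eq:N3}
\end{align}
Condition \eqref{eq:N2} is void for $k\le1$. Such networks always exist, by Lemma~\ref{lem:exist}. The estimation error is $\tilde\Delta_i^k=\Delta_i-\bar\Delta_i^k$.

In a tracking window, the tracking error is
\[
E=\norm{e_x}+\norm{e_v}+\norm{R-R_c}+\norm{\Omega-\Omega_c}.
\]
Up to a constant factor, it bounds the four tracking errors of~\cite{BL}. A window is an \emph{$\varepsilon$-mistake} if it is not a tracking window, or if $E>\varepsilon$ somewhere in it.

\begin{prop}\label{prop:main}
Suppose that \eqref{eq:class}, \eqref{eq:ref} and (S) hold. There are controller parameters and constants $w_*,C>0$, depending only on the data, such that the following holds for every $w_M\le w_*$ and every initial state. The constant $C_0$ depends only on the data and on an upper bound for $\norm{z(0)}$.
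\begin{itemize}
\item[(i)] The state and the inputs are bounded by $C_0$, and $f\ge0$. All but at most $C_0$ windows are tracking windows, in which $\beta/2\le f\le C$ and $\norm M\le C$.
\item[(ii)] For every $\varepsilon\in(0,1]$ with $\varepsilon\ge Cw_M$, the number of $\varepsilon$-mistakes is at most
\[
C_0\,\varepsilon^{-5/s}\log(2+1/\varepsilon).
\]
\item[(iii)] $\limsup_{t\to\infty}E(t)\le Cw_M$. If $w_M=0$, then $E(t)\to0$ and $\sup_{I_k}\norm{\tilde\Delta_i^k(y_i)}\to0$ for $i=1,2$. Moreover, $R-R_d\to0$, where $R_d$ is the attitude \eqref{eq:Rc} for the true required thrust $F[\Delta_1]$.
\end{itemize}
\end{prop}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

A single controller thus attains every accuracy when $w_M=0$, with no increase of gains or input bounds. The networks need not converge away from the flight path, which is why no excitation is required.

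The proposition has several limitations. It asks for more smoothness of the wind than~\cite{BL} does, and the adaptive law differentiates exact past measurements. The networks grow, and their training cost is not estimated. The input bounds are not prescribed and may be large, limits on individual rotors are not imposed, and $w_*$ may be small. The result concerns boundedness and convergence, and stability in the sense of Lyapunov is not claimed.

\section{Worst-Case Wind Fields}

We now show that the two rates in Proposition~\ref{prop:main} are due to the delay rather than to the design. Consider any deterministic controller that generates unique solutions. It may know the whole desired trajectory, the history of $y_1$ up to $t-\tau$, and even the history of $y_2$ up to $t$.

\begin{prop}\label{prop:lower}
Let $2\beta<mg$, so that hovering is admissible, and let $f_M>0$.
\begin{itemize}
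\item[(i)] There are $c,\varepsilon_0>0$, depending only on the data and $f_M$, with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there is a desired trajectory such that, for every such controller with $0\le f\le f_M$, some field $\Delta_1$ satisfying \eqref{eq:class} and \eqref{eq:ref} causes $\norm{e_x}+\norm{e_v}$ to exceed $\varepsilon$ in at least $c\,\varepsilon^{-5/s}$ windows. Here $\Delta_2=0$, $w_1=w_2=0$, and $z(0)=(y_d(0),I,0)$.
\item[(ii)] Let $\Delta_1=\Delta_2=0$ and $w_2=0$. For every such controller, with or without a thrust bound, some $w_1$ with $\norm{w_1}\le w_M$ gives $\norm{e_v(t_k)}\ge w_M\tau/m$ for all $k\ge1$.
\end{itemize}
\end{prop}
\begin{proof}
The proof is given in the last part of the Appendix.
\end{proof}

The proposed controller has uniformly bounded thrust for the initial states in (i), so the exponent $5/s$ is optimal. It is smaller than the covering exponent $6/s$ of a six-dimensional phase space, because the vehicle observes the wind along a whole curve in each window. Part (ii) shows that, under delay, no design can guarantee exact tracking while treating the wind merely as a bounded signal.

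\appendix

We first analyze the networks and the despin maneuver. We then bound the attitude and position errors over one window, and combine these bounds to prove Proposition~\ref{prop:main}. Proposition~\ref{prop:lower} is proved last.

\subsection{Identities}

Constants may change from line to line. A constant $C_1$ depends only on the data, and not on $B$ or $\theta$. A constant $C$ may also depend on the controller parameters, which are themselves chosen from the data. A constant $C_0$ may depend in addition on a bound for $\norm{z(0)}$. In the proof of Proposition~\ref{prop:main} we take $w_M\le1$. We write $\ell(\eta)=\log(2+1/\eta)$.

Since $J\Omega\cdot(\Omega\times J\Omega)=0$,
\begin{equation}
\Big|\frac d{dt}\norm{J\Omega}\Big|\le\norm M+L+1.\label{eq:mom}
\end{equation}
The predictor satisfies the same inequality with $2L$ in place of $L+1$. Hence the true and predicted solutions exist throughout every window, and \eqref{eq:r} is an upper bound for $\norm{J\Omega(t_k)}$.

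A true state $y$ is compared with a model state $\bar y$ through
\begin{equation}
\norm{\Delta_i(y)-\bar\Delta_i^k(\bar y)}\le\norm{\tilde\Delta_i^k(y)}+2L\norm{y-\bar y}.\label{eq:split}
\end{equation}
The estimation error is thereby evaluated only on the true path, where data are subsequently collected.

\subsection{Network Estimation Errors}

\begin{lem}\label{lem:exist}
Networks satisfying \eqref{eq:N1}--\eqref{eq:N3} exist for every $k$.
\end{lem}
\begin{proof}
Multiply $\Delta_i$ by a cutoff that equals one on a neighborhood of the past path and, for $i=1$, of the range of $y_d$. If the cutoff takes values in $[0,1]$ and varies slowly enough, the product $\Delta'$ satisfies $\norm{\Delta'}_s\le3L/2$. Let $n$ be the input dimension. Convolution with $h^{-n}\psi(\cdot/h)$ does not increase this norm, and it converges uniformly to $\Delta'$ as $h\to0$.

For fixed $h$, the Riemann sums of the convolution with mesh $h'\le h$ are networks with weights $(h'/h)^n\Delta'(c_j)$, of norm at most $L$. They converge in $\norm\cdot_s$ as $h'\to0$, because the integrand and its derivatives in $y$ are continuous and compactly supported. Thus networks satisfying \eqref{eq:N1} approximate $\Delta_i$ arbitrarily well on the sets in question. Conditions \eqref{eq:N2} and \eqref{eq:N3} follow from \eqref{eq:class} and \eqref{eq:ref}.
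\end{proof}

The $k$-th networks are used only on $H_k=[t_{k-1},t_{k+2}]\cap[0,\infty)$. Define
\[
\pi_{i,k}=\sup_{t\in H_k}\norm{\tilde\Delta_i^k(y_i(t))},\qquad \rho_{i,k}=\int_{H_k}\norm{\tilde\Delta_i^k(y_i(t))}\,dt\le3\tau\pi_{i,k}.
\]
Write $y_i=(q,\omega)$, which stands for $(x,v)$ or $(R,\Omega)$. In both cases $\norm{\dot q}\ge\norm\omega$.

\begin{lem}\label{lem:count}
There is $c_*$, depending only on $s$ and $\tau$, with the following property. Suppose that $\norm{y_i(t)}\le a$ for all $t$. For every $\eta>0$ with $\eta\ge c_*w_M$,
\begin{equation}
\#\{k:\pi_{i,k}>\eta\}\le C_a\eta^{-6/s}\ell(\eta).\label{eq:count1}
\end{equation}
If also $\norm{\ddot q}\le a$ almost everywhere, then
\begin{equation}
\#\{k:\rho_{i,k}>\eta\}\le C_a\eta^{-5/s}\ell(\eta).\label{eq:count2}
\end{equation}
Here $C_a$ depends only on the data and $a$.
\end{lem}
\begin{proof}
We omit the index $i$. By \eqref{eq:N1}, \eqref{eq:N2} and continuity, $\norm{\tilde\Delta^k}_s\le3L$, and for $k\ge2$,
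\begin{equation}
\norm{\tilde\Delta^k(y(t))}\le2w_M+\tfrac1{k+1}\quad\text{on }[0,t_{k-1}].\label{eq:fit}
\end{equation}

\emph{Errors in one cube.} No pointwise error exceeds $3L$, so let $\eta\le3L$. Let $N$ be the dimension of the space of polynomials in $y$ of degree less than $s$. Put $\gamma=\eta/(5N)$, and suppose that $2w_M\le\gamma/2$. Discard the indices with $1/(k+1)>\gamma/2$. Their number is at most $10N/\eta\le C\eta^{-5/s}$. For the remaining indices, the bound in \eqref{eq:fit} is at most $\gamma$.

Divide the ambient space into the cubes of the standard grid with side $\delta=c\eta^{1/s}$. Choose $c$ so that $\delta\le1$, and so that on each cube every $\tilde\Delta^k$ is within $\gamma$ of its Taylor polynomial of degree $s-1$ at the center. Say that $k$ \emph{errs} in a cube if, at some $t\in H_k$, the point $y(t)$ lies in that cube and $\norm{\tilde\Delta^k(y(t))}>\eta$. We claim that at most $C\ell(\eta)$ remaining indices err in any one cube.

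It suffices to bound the length of a sequence of such indices with $k_{j+1}\ge k_j+3$. Let $y^j$ be the corresponding points. Let $T_j$ be the Taylor polynomial of the component of $\tilde\Delta^{k_j}$ in the direction of $\tilde\Delta^{k_j}(y^j)$. Its coefficients lie in $[-3L,3L]$. Since $H_{k_l}\subset[0,t_{k_j-1}]$ for $l<j$,
\[
|T_j(y^l)|\le2\gamma\quad(l<j),\qquad |T_j(y^j)|\ge\eta-\gamma\ge4N\gamma.
\]
Let $\mathcal K_j\subset\R^N$ consist of the polynomials $T$ with coefficients in $[-3L,3L]$ and $|T(y^l)|\le2\gamma$ for all $l<j$. It is a symmetric convex body containing $T_j$.

Slice $\mathcal K_j$ by the level sets of $T\mapsto T(y^j)$. By Brunn's theorem, the central slice of a symmetric convex body has the largest area among parallel slices. The body also contains the double cone over this slice with vertices $\pm T_j$. Comparing the slab $|T(y^j)|\le2\gamma$ with that cone gives
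\[
\frac{\operatorname{vol}\mathcal K_{j+1}}{\operatorname{vol}\mathcal K_j}\le\frac{2\gamma N}{|T_j(y^j)|}\le\frac12.
\]
Every $\mathcal K_j$ contains $[-2\gamma/N,2\gamma/N]^N$, because $\delta\le1$. The length of the sequence is therefore at most $N\log_2(3LN/(2\gamma))$, which proves the claim.

The variables $q$ and $\omega$ each meet at most $C_a\delta^{-3}$ cubes of their own grids, since $\SO$ is a compact manifold of dimension three. This proves \eqref{eq:count1}.

\emph{Time spent in one cube.} Consider a visited cube whose $\omega$-factor has distance $r\in(0,a]$ from the origin. Divide $H_k$ into at most $1+6a\tau/r$ intervals of length at most $r/(2a)$. If one of them contains a time $t_*$ with $y(t_*)$ in the cube, the component of $\dot q$ along $\dot q(t_*)$ is at least $r/2$ throughout that interval. The $q$-factor has diameter at most $3\delta$, so the time spent in the cube during that interval is at most $6\delta/r$. The total during $H_k$ is at most $C_a\delta/r^2$.

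There are $O(j^2)$ cubes for $\omega$ at sup-norm distance $j\delta$ from the origin, for $1\le j\le a/\delta$. For the eight cubes touching the origin we use the trivial bound $3\tau$. The sum of these time bounds over all visited cubes is at most
\[
C_a\delta^{-3}\Big(1+\sum_{1\le j\le a/\delta}j^2\frac{\delta}{(j\delta)^2}\Big)\le C_a\delta^{-5}.
\]
Using the claim, and adding $3\tau$ for each discarded index, we obtain
\[
\mathcal T(\eta):=\sum_k\operatorname{meas}\{t\in H_k:\norm{\tilde\Delta^k(y(t))}>\eta\}\le C_a\eta^{-5/s}\ell(\eta)
\]
for every positive $\eta\ge20Nw_M$.

\emph{Integrated errors.} Put $\eta_0=\eta/(6\tau)$, and take $c_*$ so large that both $\eta$ and $\eta_0$ are at least $20Nw_M$. If $\rho_k>\eta$, the times at which the integrand exceeds $\eta_0$ contribute more than $\eta/2$ to $\rho_k$. Hence
\[
\frac\eta2\,\#\{k:\rho_k>\eta\}\le\sum_{j\ge0}2^{j+1}\eta_0\,\mathcal T(2^j\eta_0)\le C_a\eta^{1-5/s}\ell(\eta),
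\]
where the series converges because $s<5$. This is \eqref{eq:count2}.
\end{proof}

\subsection{Despin Maneuver}

Lemma~\ref{lem:count} applies only to bounded paths. The angular velocity must therefore be bounded without relying on the networks.

\begin{lem}\label{lem:despin}
Assume (S). There is $B_0$, depending only on $J,L,\tau$, with the following property. Given $r\ge\norm{J\Omega(t_k)}$, a moment on $I_k\cup I_{k+1}$ that uses only the permitted measurements achieves $\norm{J\Omega(t_{k+2})}\le B_0$. Its magnitude is bounded by a nondecreasing function of $r$.
\end{lem}
\begin{proof}
If $\Omega$ is available without delay, take $M=-(1+r)J\Omega/\tau$. Then $\frac d{dt}\norm{J\Omega}\le-(1+r)\norm{J\Omega}/\tau+L+1$, and $B_0=1+(L+1)\tau$ suffices.

Otherwise, use a right-handed principal frame with $J_1<J_2<J_3$. The free Euler equations for $\Pi=J\Omega$ are $\dot\Pi_i=a_i\Pi_j\Pi_l$, where $(i,j,l)$ is cyclic and $a_i=J_l^{-1}-J_j^{-1}$. The signs of $a_1,a_2,a_3$ are $-,+,-$. With $P_i=-\sqrt{|a_ja_l|}\,\Pi_i$, equation \eqref{eq:att} becomes
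\[
\dot P=Q(P)+U+d(t),\qquad Q(P)=(P_2P_3,\,-P_3P_1,\,P_1P_2).
\]
Here $U$ is the rescaled moment, and $\norm d\le d_M$ for a constant depending on $J$ and $L$. The rotation $\Gamma_*P=(P_3,P_2,-P_1)$ reverses the free motion, since $Q(\Gamma_*P)=-\Gamma_*Q(P)$. We use this to hold $P$ nearly fixed until its measurement arrives.

On $I_k$, take $U=\dot\phi_1e_1+\dot\phi_3e_3$, where $\phi_1,\phi_3$ are smooth with disjoint compact supports in the interior of $I_k$. Then $Z=P-\phi_1e_1-\phi_3e_3$ satisfies
\[
\dot Z=AZ+Q(Z)+d,\qquad A=\phi_1\hat e_1-\phi_3\hat e_3.
\]
Let $\dot\Gamma=A\Gamma$ with $\Gamma(t_k)=I$. Then $\Gamma\in\SO$, and $V=\Gamma^TZ$ satisfies $\dot V=\Gamma^TQ(\Gamma V)+\Gamma^Td$.

Every rotation is a product of rotations about $e_3$, $e_1$ and $e_3$. Three pulses can therefore move $\Gamma$ between any two values in an arbitrarily short time. Divide $I_k$ into $n$ equal periods. In each, let $\Gamma=I$ during the first half and $\Gamma=\Gamma_*$ during the second half, apart from transitions that occupy a fraction $1/n$ of the period and return $\Gamma$ to $I$ at its end. Outside the transitions, $\Gamma^TQ(\Gamma V)$ equals $Q(V)$ in the first half and $-Q(V)$ in the second.

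As long as $\norm{V-V(t_k)}\le d_M\tau+1$, both $V$ and $\dot V$ are bounded in terms of $r$, independently of $n$. The integral of $\Gamma^TQ(\Gamma V)$ is then $O(n^{-2})$ over a complete period and $O(n^{-1})$ over an incomplete one. Thus $\norm{V-V(t_k)}\le d_M\tau+O(1/n)$. For $n$ large in terms of $r$, the bound $d_M\tau+1$ is never reached. Since $V=P$ at both ends of the window,
\[
\norm{P(t_{k+1})-P(t_k)}\le d_M\tau+1.
\]

At time $t_{k+1}$ the value $P(t_k)$ is known. Apply $U=-P(t_k)/h_0$ for a time $h_0\le\tau$, and $U=0$ afterwards. By \eqref{eq:mom}, $P$ is bounded during the pulse in terms of $r$, independently of $h_0$. For $h_0$ small in terms of $r$, the term $Q+d$ contributes at most one, so the pulse ends with $\norm P\le d_M\tau+2$. Applying \eqref{eq:mom} to the rest of the window gives $B_0$. The same $n$ and $h_0$ work for all smaller $r$, which gives the bound on the moment.
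\end{proof}

We fix $B=\max\{\Omega_M+1,\ (B_0+2L\tau)/\lambda_{\min}(J)\}$. Since $M=0$ in the third window of a despin, the next prediction satisfies $\norm{J\bar\Omega}\le B_0+2L\tau$. Every despin is therefore followed by a flight window.

\subsection{Attitude Error Dynamics}

From \eqref{eq:ref}, \eqref{eq:plan} and \eqref{eq:N1}, we have on $I_k$
\begin{equation}
\begin{gathered}
\norm{(p,\dot p)-y_d}\le C_1X_k,\qquad \norm u+\norm{\dot u}\le C_1(1+X_k),\\
\norm{u-F[\bar\Delta_1^{k-1}]}\le C_1X_k+D_k.
\end{gathered}\label{eq:u}
\end{equation}
Since $s\ge2$, also $\norm{\ddot u}\le C_1$ when $X_k\le1$. Near $t_{k+1}$, we have $p=x_d$ and $u=F[\bar\Delta_1^k]$. Near $t_k$,
\[
u-F[\bar\Delta_1^{k-1}]=\bar\Delta_1^{k-1}(y_d)-\bar\Delta_1^{k-1}(p,\dot p).
\]
The value and the derivative of this difference at $t_k$ are at most $C_1X_k$, because $D\bar\Delta_1^{k-1}$ is bounded and Lipschitz.

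Consider a tracking window. For small $\mu_*$, \eqref{eq:N3} and \eqref{eq:u} give $\norm{u\times b}\ge\beta/2$. The command $\mathcal A[u]$ is a smooth function of $(u,\dot u,b,\dot b)$ wherever $u\times b\ne0$, so it is Lipschitz on compact subsets of that domain. Consequently
\[
\norm{\Omega_c}+\norm{\dot\Omega_c}\le C_1,\qquad \norm{\bar y_{2,k}-\mathcal A[u](t_k)}\le C_1\mu_k.
\]
Fix $\mu_*$, depending only on the data, small enough that the exponential chart also determines $\xi_0,\xi_1$, with $\norm{\xi_0}+\norm{\xi_1}\le C_1\mu_k\le1$. Then
\begin{equation}
\norm{R_p-R_c}\le C_1\mu_k,\qquad \norm{\Omega_p-\Omega_c}\le C\mu_k,\qquad R_p=R_c\ \text{ for }t\ge t_k+\theta\tau.\label{eq:Rp}
\end{equation}

In a recovery window, all slews have end rates at most $B$ and durations at least $\theta^2\tau$. In every flight window, therefore,
\begin{equation}
\norm{\Omega_p}+\norm M\le C,\qquad 0\le f\le C_1(1+X_k),\label{eq:inputs}
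\end{equation}
and $(R_p,\Omega_p)(t_{k+1})$ is the rotational part of $z^k(t_{k+1})$.

Let $k$ be a flight window. The preceding window is $I_0$, a flight window, or the third window of a despin, so $\norm M\le C$ on $I_{k-1}\cup I_k$. Let $\bar y_2(t)$ be the predicted path on $I_{k-1}$, continued by $(R_p,\Omega_p)$ on $I_k$. By \eqref{eq:M}, it solves the model with $\bar\Delta_2^k$ and the applied moment, starting from $y_2(t_{k-1})$.

Since $\norm{\bar\Omega_k}\le B$, the predictor version of \eqref{eq:mom}, applied backwards, gives $\norm{\Omega(t_{k-1})}\le C$. Hence
\begin{equation}
\norm{y_2}+\norm{\bar y_2}\le C\quad\text{on }I_{k-1}\cup I_k.\label{eq:rate}
\end{equation}
The path of the next predictor on $I_k$ is bounded in the same way, and the model vector fields are uniformly Lipschitz on these sets. Put $\alpha_k=w_M+\rho_{2,k}+\rho_{2,k+1}$. By \eqref{eq:split} and Gronwall's inequality,
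\begin{equation}
\sup_{I_{k-1}\cup I_k}\norm{y_2-\bar y_2}\le C\alpha_k.\label{eq:atterr}
\end{equation}
Likewise, the next predictor stays within $C\alpha_k$ of $y_2$ on $I_k$. It follows that
\begin{equation}
\norm{\bar y_{2,k+1}-\bar y_2(t_{k+1})}\le C\alpha_k,\qquad \norm{\bar\Omega_{k+1}}\le\Omega_M+C\alpha_k.\label{eq:attnext}
\end{equation}

\subsection{Position Error Dynamics}

Let $k$ be a flight window. Put $\nu_k=\mu_k$ in the tracking mode and $\nu_k=1+X_k$ in the recovery mode, so that $\nu_k\le1+X_k$ in both. Then
\begin{equation}
\int_{I_k}\norm{fR_pe_3-u}\,dt\le C_1\theta\nu_k.\label{eq:force}
\end{equation}
In the tracking mode this follows from \eqref{eq:Rp}. In the recovery mode, the slews take a total time of at most $2\theta\tau$, and at all other times $fR_pe_3$ equals a value taken by $u$ at most $\theta\tau$ earlier. So \eqref{eq:force} follows from \eqref{eq:u}.

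Let $\bar y_1(t)$ be the predicted path on $I_{k-1}$, continued on $I_k$ by the solution of \eqref{eq:pos} with thrust vector $fR_pe_3$, field $G$, and $w_1=0$. On $I_k$, the path $(p,\dot p)$ solves the same equation from the same point, with thrust vector $u$. By \eqref{eq:u}, \eqref{eq:force} and Gronwall's inequality, there is $K\ge1$, independent of $\theta$, such that
\[
\norm{\bar y_1(t_{k+1})-y_d(t_{k+1})}\le K\theta\nu_k,\qquad \sup_{I_k}\norm{\bar y_1-y_d}\le K(X_k+\theta\nu_k).
\]
We fix the last controller parameter so that
\begin{equation}
\theta\le\min\Big\{\frac1{8K},\ \frac{\mu_*}{4K},\ \frac{\beta}{256LK^2}\Big\}.\label{eq:theta}
\end{equation}

Set $X_0=0$, and define
\[
Y_k=\max\{X_{k-1},X_k\},\qquad \sigma_k=w_M+\sum_{i=1}^2\sum_{j=k-1}^{k+1}\rho_{i,j}.
\]
Note that $\alpha_k\le\sigma_k\le C$. On $I_{k-1}\cup I_k$ the thrust is at most $C(1+Y_k)$, so the attitude error \eqref{eq:atterr} causes a force error of at most $C(1+Y_k)\alpha_k$. The Lipschitz constant of the translational model with respect to $y_1$ does not involve $f$. Thus \eqref{eq:split} and Gronwall's inequality give $\norm{y_1-\bar y_1}\le C(\sigma_k+Y_k\alpha_k)$ on these two windows. The same bound holds for $\norm{y_1(t_{k+1})-\bar y_{1,k+1}}$. Together with \eqref{eq:attnext}, this yields
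\begin{align}
\mu_{k+1}&\le K\theta\nu_k+C(\sigma_k+Y_k\alpha_k),\label{eq:mu}\\
\sup_{I_k}\norm{y_1-y_d}&\le K(X_k+\theta\nu_k)+C(\sigma_k+Y_k\alpha_k).\label{eq:poserr}
\end{align}

We also need a coarse bound that holds in every mode. The true and estimated force fields are bounded, and $f\le C(1+X_k)$ on each $I_k$. Direct integration gives, for all $k\ge1$,
\begin{equation}
\norm{y_1(t_k)-\bar y_{1,k}}\le C(1+X_{k-1}),\qquad X_{k+1}+\sup_{I_k}\norm{y_1-y_d}\le C(1+Y_k).\label{eq:coarse}
\end{equation}

\subsection{Stability Proof for Quadrotor Dynamics}

\emph{Step 1: the rotational state is bounded.} A despin that starts at $t_1$ has $r\le C_0$. Every other despin follows a flight window, so it has $r\le C$ by \eqref{eq:inputs} and \eqref{eq:rate}. Lemma~\ref{lem:despin} and \eqref{eq:mom} bound the moment and the angular velocity during each despin. Hence $M$, $y_2$ and all $\bar y_{2,k}$ are bounded by $C_0$.

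\emph{Step 2: there are finitely many despins.} Choose $\alpha_*>0$ so that $C\alpha_*\le1/4$ for the constants in \eqref{eq:attnext} and \eqref{eq:mu}. If $w_*$ is small in terms of $\alpha_*$, $c_*$ and $\tau$, then \eqref{eq:count1} with $i=2$ shows that $\alpha_k>\alpha_*$ for at most $C_0$ indices. By \eqref{eq:attnext}, a flight window with $\alpha_k\le\alpha_*$ is followed by a flight window. Therefore all but $C_0$ windows are flight windows with $\alpha_k\le\alpha_*$.

\emph{Step 3: the translational state is bounded.} In the windows just described, \eqref{eq:theta} and \eqref{eq:mu} give $X_{k+1}\le Y_k/2+C$, and hence $Y_{k+1}\le\max\{Y_k,2C\}$. In the remaining windows, \eqref{eq:coarse} gives $Y_{k+1}\le C(1+Y_k)$. Since $Y_1\le C_0$, we conclude that $\sup_kY_k\le C_0$. Thus $y_1$, $f$ and $\mu_k$ are bounded by $C_0$. By the equations of motion, so are $\ddot x$ and $\ddot R$. Both parts of Lemma~\ref{lem:count} now apply for $i=1,2$.

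\emph{Step 4: there are finitely many recoveries.} Call a flight window $k$ \emph{clean} if $\pi_{i,j}\le\gamma_*$ for $i=1,2$ and $|j-k|\le1$. Choose $\gamma_*\le\beta/16$ so that, when $w_M\le\gamma_*$, every clean window has $C\sigma_k\le K\theta$ in \eqref{eq:mu} and \eqref{eq:poserr}. Reduce $w_*$ so that $w_*\le\gamma_*$ and $c_*w_*\le\gamma_*$. By \eqref{eq:count1}, all but $C_0$ windows are clean. None of the restrictions on $w_*$ involves the initial state.

In a clean window,
\[
X_{k+1}\le\mu_{k+1}\le2K\theta(1+Y_k)\le\tfrac14(1+Y_k).
\]
Along a run of clean windows, $\max\{Y_k-\frac13,0\}$ is therefore nonincreasing, and it shrinks by a factor of at least four every two windows. After at most $C_0$ windows of the run, both $k-1$ and $k$ are clean and $Y_{k-1},Y_k\le1$. Then $\mu_k\le4K\theta\le\mu_*$. Moreover, \eqref{eq:poserr}, which holds in either flight mode, gives $\sup_{I_k}\norm{y_1-y_d}\le8K^2\theta$. Since $\bar\Delta_1^k-\bar\Delta_1^{k-1}$ has Lipschitz constant at most $4L$,
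\[
D_k\le\pi_{1,k}+\pi_{1,k-1}+32LK^2\theta\le\beta/4.
\]
So $k$ is a tracking window.

Call a tracking window with $Y_k\le1$ \emph{regular}. There are at most $C_0$ maximal runs of clean windows, so all but $C_0$ windows are regular. Together with \eqref{eq:inputs} and $f=\norm u\ge\beta/2$, this proves (i).

\emph{Step 5: counting the mistakes.} In a regular window, \eqref{eq:Rp}, \eqref{eq:atterr}, \eqref{eq:mu} and \eqref{eq:poserr} give
\[
\mu_{k+1}\le\tfrac12\mu_k+C\sigma_k,\qquad \sup_{I_k}E\le C(\mu_k+\sigma_k).
\]
Let $\sigma_k'=\sigma_k$ for regular $k$, and let $\sigma_k'=\sup_j\mu_j\le C_0$ for all other $k$, including $k=0$. The first inequality then holds for all $k\ge1$ with $\sigma_k'$ in place of $\sigma_k$, and $\mu_1\le\sigma_0'$. For regular $k$, it follows that
\begin{equation}
\sup_{I_k}E\le C'\sum_{j=0}^k2^{-j}\sigma'_{k-j},\label{eq:conv}
\end{equation}
where $C'$ depends only on the data. By \eqref{eq:count2} and Step 4,
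\[
\#\{k:\sigma_k'>\eta\}\le C_0\eta^{-5/s}\ell(\eta)\qquad\text{for all positive }\eta\ge Cw_M.
\]
If the right side of \eqref{eq:conv} exceeds $\varepsilon$, then $\sigma'_{k-j}>(3/2)^j\varepsilon/(4C')$ for some $j$, because $\sum_{j\ge0}(3/4)^j=4$. Enlarge $C$, and let $\varepsilon\in(0,1]$ satisfy $\varepsilon\ge Cw_M$. The number of $\varepsilon$-mistakes is at most
\[
C_0+C_0\sum_{j\ge0}\{(3/2)^j\varepsilon\}^{-5/s}\ell(\varepsilon)\le C_0\varepsilon^{-5/s}\ell(\varepsilon),
\]
which proves (ii).

Finally, reduce $w_*$ so that $Cw_*\le1$. The bound on $\limsup E$ follows from (ii), with $\varepsilon=Cw_M$ if $w_M>0$ and with arbitrarily small $\varepsilon$ if $w_M=0$. In the latter case, \eqref{eq:count1} gives $\pi_{i,k}\to0$, so $\sigma_k\to0$ and $\mu_k\to0$. By \eqref{eq:plan},
\[
\sup_{I_k}\norm{u-F[\Delta_1]}\le C\big(X_k+\sup_{I_k}\norm{y_1-y_d}\big)+\pi_{1,k-1}+\pi_{1,k}\to0.
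\]
Hence $R_c-R_d\to0$, and so $R-R_d\to0$. This proves (iii).\hfill$\square$

\subsection{Proof of the Lower Bounds}

Suppose that $\Delta_2=0$ and $w_2=0$, and that two flights agree up to $t_k$. The controller then receives the same translational measurements during $I_k$, and \eqref{eq:att} does not involve $y_1$. The two flights therefore have the same inputs and the same attitude on $I_k$.

For (ii), the choices $w_1=\pm w_Me_3$ on $I_k$ give velocities at $t_{k+1}$ that differ by $2w_M\tau/m$. One of them gives $\norm{e_v(t_{k+1})}\ge w_M\tau/m$, and we select it successively for each $k$.

We turn to (i). Below, constants depend only on the data and $f_M$.

\emph{The fields.} For a small $\kappa>0$, use the following coordinates on $\{v_1>0\}$:
\[
\Phi(x,v)=\frac1\kappa\Big(x_1,\ x_2-\frac{x_1v_2}{v_1},\ x_3-\frac{x_1v_3}{v_1},\ \tau v_1,\ \tau v_2,\ \tau v_3\Big).
\]
Let $\mathcal Q=[-\frac14,\frac14]\times[0,1]^2\times[1,2]\times[0,1]^2$ and $\mathcal U=\Phi^{-1}(\mathcal Q)$. Divide $\mathcal Q$ into closed cubes of side $\delta$, where $1/\delta$ is an even integer. They form $n=\delta^{-5}$ columns parallel to the first axis, each with $1/(2\delta)$ cubes.

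Fix a smooth $\varphi\ge0$ supported in $(-\frac12,\frac12)^6$, with $\varphi(0)>0$. Assign a sign $\varsigma_o=\pm1$ to the center $o$ of each cube, and set
\[
\Delta_1(y)=c_0\delta^s\sum_o\varsigma_o\,\varphi\Big(\frac{\Phi(y)-o}\delta\Big)e_3,
\]
extended by zero outside $\mathcal U$. The supports are disjoint, so the derivatives of order $j$ are bounded by $Cc_0\delta^{s-j}$. Once $\kappa$ is fixed, a small $c_0$ gives $\norm{\Delta_1}_s\le\min\{L,(mg-2\beta)/2\}$, for all signs and all $\delta$.

\emph{The desired trajectory.} Take $b=e_1$. Number the columns by $j=0,\dots,n-1$, and let $\lambda\in\R^5$ be the center of the cross section of column $j$. On $I_{2j}$, set
\[
x_d(t)=\kappa\Big\{(0,\lambda_1,\lambda_2)+\Big(\frac{t-t_{2j}}\tau-\frac12\Big)(\lambda_3,\lambda_4,\lambda_5)\Big\}.
\]
Then $\Phi(y_d)$ traverses the whole axis of column $j$, at a speed between $1/\tau$ and $2/\tau$.

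On $I_{2j+1}$, continue this line during the first third, follow the line of the next column during the last third, and blend the two with $\chi$ in between. Add a fixed smooth offset along $e_3$ that vanishes near the ends of the window and equals $5\kappa e_3$ in its middle third. We have $|x_{d,1}|\ge\kappa/2$ in the outer thirds and $x_{d,3}\ge3\kappa$ in the middle third. On $\mathcal U$, in contrast, $|x_1|\le\kappa/4$ and $|x_3|\le2\kappa$. So $y_d$ stays at distance at least $\kappa/4$ from $\mathcal U$ in the odd windows.

Repeat the $n$ passes periodically. The derivatives of $x_d$ of orders zero to four are $O(\kappa)$, uniformly in $\delta$. Fix $\kappa$ so that they are at most $\Lambda$, and so that $m\norm{\ddot x_d}\le(mg-2\beta)/2$. Then $e_3\cdot F[\Delta_1]\ge2\beta$, and \eqref{eq:ref} holds.

\emph{Choice of the signs.} Call a window \emph{bad} if $\norm{e_x}+\norm{e_v}>\varepsilon$ somewhere in it. We proceed through the first $2n$ windows, fixing the sign of a cube only after the flight has touched it. In each window, consider two options, in which all unfixed signs are $+1$ or all are $-1$. Select an option that makes the window bad if there is one, and either option otherwise. Then fix the signs of the cubes touched in that window. At the end, assign the remaining signs arbitrarily. Later choices do not alter the field along the earlier path, so the final field generates the constructed flight.

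Suppose that at least half of the cubes of column $j$ are unfixed at $t_{2j}$. Each of them contributes at least $c\delta^{s+1}$ to the integrated difference of the two options $\Delta_1^\pm$ along $y_d$. Hence
\[
\int_{I_{2j}}e_3\cdot(\Delta_1^+-\Delta_1^-)(y_d)\,dt\ge c_1\delta^s.
\]
If neither option made the window bad, both flights would stay within $\varepsilon$ of $y_d$. They have the same thrust vector and the same initial state, so subtracting their equations \eqref{eq:pos} would give $c_1\delta^s\le2m\varepsilon+2L\tau\varepsilon$. Choose the smallest admissible $\delta$ for which this inequality fails. For small $\varepsilon$, this $\delta$ is comparable to $\varepsilon^{1/s}$, and the window $I_{2j}$ is bad.

\emph{Counting.} Since $s\ge2$, the ratio $\varepsilon/\delta$ tends to zero with $\varepsilon$. For small $\varepsilon$, an even window that is not bad therefore touches only its own column, and an odd window that is not bad touches no cube.

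A bad window touches at most $C/\delta$ cubes. Indeed, $\norm{\dot v}\le g+(f_M+L)/m$, and $v$ is bounded on $\mathcal U$. During any time interval of length $\delta$ in which the flight meets $\mathcal U$, the state $y_1$ thus moves by at most $C\delta$, and it touches at most $C$ cubes.

Let $n_b$ be the number of bad windows among the first $2n$. For each column $j$, either $I_{2j}$ is bad, or more than $1/(4\delta)$ of its cubes were touched in earlier bad windows. Therefore
\[
n\le n_b+4\delta\cdot\frac{Cn_b}\delta,
\]
which gives $n_b\ge\delta^{-5}/(1+4C)\ge c\,\varepsilon^{-5/s}$.\hfill$\square$

\end{document}
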